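\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}[2]{\mathrm{D}_1\left(#1\middle\|#2\right)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Concentrated Differential Privacy versus Composition:\\Polynomial Separations at Small Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
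\begin{document}
\maketitle

\begin{abstract}
Bun and Steinke asked whether zero-concentrated differential privacy (zCDP) has a complete mechanism. The natural candidates are adaptive compositions of pure differentially private mechanisms and of Gaussian mechanisms. We show that both fall short by a power of $1/\rho$ when the budget $\rho$ is small.

First, for $\rho\le c/d^2$, we construct a query with values in $\R^d$ and $\ell_2$-sensitivity one on which every composition of pure mechanisms, scalar Gaussian mechanisms, and Gaussian mechanisms for sums has error $\Omega(d/\sqrt\rho)$. This bound is tight, and a single multivariate Gaussian mechanism has error $O(\sqrt{d/\rho})$. Second, we construct a problem that can be solved under $\rho$-zCDP, but for which compositions of pure mechanisms and arbitrary multivariate Gaussian mechanisms need budget $\Omega(\rho^{6/7})$. Both results give polynomial separations in sample complexity at small budgets. The problems are built for this purpose and use very large finite data universes.
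\end{abstract}

\newpage
{\small\tableofcontents}
\newpage

\section{Introduction}

Differentially private algorithms \cite{DMNS06} are usually assembled from a few parts: the Laplace mechanism, the exponential mechanism, the sparse vector technique, and the Gaussian mechanism. Concentrated differential privacy \cite{DR16,BS16} gives a simple way to add up their costs. A mechanism $M:\X^n\to\mathcal Y$ satisfies \emph{$\rho$-zCDP} if the R\'enyi divergence $\mathrm D_\alpha(M(x)\|M(x'))$ is at most $\rho\alpha$ for all $\alpha>1$ and all datasets $x,x'$ that differ in one row. A pure $\eps$-differentially private ($\eps$-DP) mechanism costs $\eps^2/2$. So does adding standard Gaussian noise to a query of $\ell_2$-sensitivity $\eps$. Costs add under composition.

There are thus two standard explanations of zCDP. One is that it describes what many pure mechanisms can do together, as in the advanced composition theorem \cite{DRV10}. The other is that it describes what Gaussian noise can do. Bun and Steinke \cite[Section 1.4]{BS16} asked whether zCDP has a complete mechanism, playing the role that the exponential mechanism \cite{MT07} plays for pure DP. If either explanation accounted for every zCDP mechanism, up to a constant factor in the budget, it would supply an answer.

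We show that neither does. Compositions of pure mechanisms, compositions that may also use Gaussian mechanisms, and general zCDP mechanisms form three different classes. Each is separated from the next by a power of $1/\rho$.

\subsection{Our Model: Protocols}

We allow any adaptive strategy, with no limit on computation or on the choice of queries.

\begin{defn}[Protocol]\label{def:protocol}
A \emph{protocol} accesses a dataset $x\in\X^n$ in a fixed finite number of rounds. In round $t$ it chooses, as a measurable function of the transcript so far, a number $\eps_t\ge0$ and one of the following steps.
\begin{itemize}
\item A \emph{pure step} runs an arbitrary $\eps_t$-DP mechanism on $x$.
\item A \emph{Gaussian step} releases $f(x)+\N(0,I)$. Here $f$ has any finite dimension and has $\ell_2$-sensitivity at most $\eps_t$, meaning that $\|f(x)-f(x')\|\le\eps_t$ whenever $x,x'$ differ in one row.
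\end{itemize}
The protocol has \emph{budget} $\rho$ if $\sum_t\eps_t^2/2\le\rho$ on every transcript. It is \emph{$k$-dimensional} if each Gaussian step either has dimension at most $k$ or is a sum $f(x)=\sum_i f_i(x_i)$, of any dimension.
\end{defn}

Random choices and postprocessing are pure steps with $\eps_t=0$. Every protocol with budget $\rho$ satisfies $\rho$-zCDP \cite{BS16,FZ21}. The $1$-dimensional protocols already include all compositions of pure mechanisms, as well as gradient descent with Gaussian noise added to sums of clipped gradients.

\subsection{Results}

Throughout, $\|\cdot\|$ is the Euclidean norm and all unspecified constants are absolute.

\subsubsection{Pure DP versus the Gaussian Mechanism}

Suppose that $q:\X^n\to\R^d$ has $\ell_2$-sensitivity $1$. With budget $\rho$, the Gaussian mechanism estimates $q$ with error at most $\sqrt{d/2\rho}$. Dividing the budget among the coordinates and answering them separately gives error about $d/\sqrt{2\rho}$.

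When $q$ is a sum, this loss can be avoided. Kashin's representation rewrites $q$ in terms of $O(d)$ scalar sums of sensitivity $O(1/\sqrt d)$ (see \cite{FGV17}), and adding Laplace noise to each gives error $O(\sqrt{d/\rho})$. Our first result says that for general queries the loss cannot be avoided.

\begin{thm}\label{thm:pure}
There is a constant $c>0$ with the following property. Let $0<\rho\le c^2$ and let $d,k$ be integers with $1\le k\le d_*:=\min\{d,\lfloor c/\sqrt\rho\rfloor\}$. There are $n=O(d/\sqrt\rho)$, a finite set $\X$, and a query $q:\X^n\to\R^d$ of $\ell_2$-sensitivity at most $1$ such that every $k$-dimensional protocol $M$ with budget $\rho$ satisfies
\[
\max_x\ \E\|M(x)-q(x)\|\ \ge\ \Omega\left(\sqrt{\frac{d\,d_*}{k\rho}}\right).
\]
\end{thm}

For $d\le c/\sqrt\rho$ the bound is $\Omega(d/\sqrt{k\rho})$. This is tight for every $k$, since it is attained by answering $k$ coordinates at a time. For $k=1$ it is also attained by a single pure mechanism \cite{HT10}, so on this query composition gains only a constant factor. For larger $d$ and $k=1$, the root mean square error per coordinate is $\Omega(\rho^{-3/4})$, against $O(\rho^{-1/2})$ for the Gaussian mechanism.

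\begin{cor}\label{cor:sim}
For every sufficiently small $\rho$ there is a Gaussian step of cost $\rho$ such that any $1$-dimensional protocol that reproduces its output on every dataset, within total variation distance $1/4$, has budget $\Omega(\rho^{2/3})$.
\end{cor}

\subsubsection{The Gaussian Mechanism versus zCDP}

Allowing Gaussian steps of every dimension still does not capture zCDP. A \emph{search problem} assigns a set of correct outputs to each dataset.

\begin{thm}\label{thm:gauss}
There is a constant $c>0$ such that, for every sufficiently small $\rho$, there is a search problem on datasets of $n=O(\rho^{-1/2})$ rows from a finite universe with the following properties.
\begin{itemize}
\item Some $\rho$-zCDP mechanism is correct with probability at least $0.9$ on every dataset.
\item Every protocol with budget $c\rho^{6/7}$ is correct with probability at most $0.1$ on some dataset.
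\end{itemize}
\end{thm}

The successful mechanism is simple. It computes a vector whose sensitivity is small \emph{up to sign}, multiplies it by a secret random sign, and adds Gaussian noise.

\subsubsection{Sample Complexity}

The separations persist when the rows are independent samples from an unknown member of a family of distributions, and correctness depends only on that distribution. We call this a \emph{statistical problem}. Privacy is still required on all datasets.

\begin{cor}\label{cor:samples}
In both statements below, the required success probability is $2/3$.
\begin{enumerate}
\item For all sufficiently large $d$ and all $\rho\le d^{-3}$, there is a statistical problem that one Gaussian step of cost $\rho$ solves with $O(\sqrt{d/\rho})$ samples, and for which $1$-dimensional protocols with budget $\rho$ need $\Omega(d/\sqrt\rho)$ samples.
\item For all sufficiently small $\rho$, there is a statistical problem that a $\rho$-zCDP mechanism solves with $O(\rho^{-1/2})$ samples, and for which all protocols with budget $\rho$ need $\Omega(\rho^{-4/7})$ samples.
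\end{enumerate}
\end{cor}

\subsubsection{A Transfer Theorem}

Theorem \ref{thm:pure} would be easy if the private input were a point $\theta\in\R^d$ and sensitivity were measured in the Euclidean metric. A scalar Lipschitz query has a gradient of bounded length, whereas the identity map is sensitive in $d$ directions at once. The difficulty is to reproduce this situation on $\X^n$, with a query that has low sensitivity on \emph{all} datasets.

Theorem \ref{thm:transfer} does this. We replace a net of $\R^d$ by a covering graph of large girth, and we secret-share a vertex of that graph among the rows. The graph is locally a tree, so any map on it extends to all datasets with low sensitivity. On the other hand, every low-sensitivity query is nearly constant on the encodings of a given net point. A protocol with a small budget therefore behaves like a protocol with Lipschitz access to $\theta$.

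The construction also works when $\theta$ and $-\theta$ are identified. The Gaussian queries then become even functions of $\theta$. For Theorem \ref{thm:gauss} we show that adaptive even queries with a small budget cannot find a direction that is noticeably aligned with $\pm\theta$.

\subsection{Related Work}

Steinke \cite{Ste25} asked whether scalar Gaussian queries can replace the exponential mechanism for selection. Leeman and Manurangsi \cite{LM25} showed that they can, up to a factor polynomial in the double logarithm of the number of candidates. Their model is contained in our $1$-dimensional protocols, so Theorem \ref{thm:pure} shows that no comparable statement holds for all problems and budgets. Asi et al.\ \cite{AFN26} study selection through restricted interfaces. Chen, Pandey, and Awan \cite{CPA26} show that zCDP and Gaussian differential privacy agree up to constant factors in the budget. That comparison concerns the output distributions on two datasets at a time. It does not produce one Gaussian protocol that serves all datasets, and Theorem \ref{thm:gauss} shows that such a protocol need not exist.

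Our construction draws on metric geometry. Covers of large girth that embed well in $\ell_1$ appear in the work of Arzhantseva, Guentner, and \v Spakula \cite{AGS12} and Ostrovskii \cite{Ost12}. Khot and Naor \cite{KN06} used quotients of the cube by linear codes to obtain metrics far from $\ell_1$. Sharing a secret separately for each qualified set is classical \cite{BL88}, as is the fact that metric trees are Lipschitz retracts. Our use of the local lemma on paths follows work on nonrepetitive colourings \cite{AGHR02}, and we extend pure mechanisms as Borgs, Chayes, Smith, and Zadik do \cite{BCSZ18}. Score and Fisher information arguments for private estimation appear in \cite{BCO20,CWZ23}. Comparing two independent posterior samples is a standard device from statistical physics.

Theorem \ref{thm:pure} is related to a question of Farmer and Johnson \cite{FJ09} about a nonlinear form of Grothendieck's theorem; see Section \ref{sec:variants}.

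\subsection{Further Work}

Our gaps are powers of $1/\rho$, so they give only constant factors when $\rho$ is constant. We do not rule out a complete mechanism of some other form, and we do not claim that the exponent $6/7$ is optimal. Our rows have length exponential in the number of rows used to encode a vertex, and we give no efficient algorithm for our queries. It would be interesting to find such separations for natural problems. Eigenvectors, which are defined only up to sign, are a candidate.

\section{Divergences and Smooth Protocols}\label{sec:prelim}

We write $\mathrm D_1$ for KL divergence, $\TV$ for total variation distance, and $\Hel^2(P,Q)=1-\int\sqrt{PQ}=\frac12\|\sqrt P-\sqrt Q\|_{L^2}^2$. Recall that $\Hel$ is a metric, that $\Hel^2$ is convex in each argument, and that $\TV^2\le2\Hel^2\le\mathrm D_1$. If $e^{-\eps}\le P/Q\le e^\eps$, then $\KL PQ\le\eps^2/2$ \cite[Proposition 3.3]{BS16}. For a random element $Z$ of a Hilbert space, $\Var(Z)=\E\|Z-\E Z\|^2$.

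We use the Donsker--Varadhan inequality $\E_PZ\le\KL PQ+\log\E_Qe^Z$. It implies that if $\lambda>0$ and $\E_Q\exp(\pm\lambda D-\lambda^2V)\le1$ for both signs, then
\begin{equation}\label{eq:dv}
\E_P|D|\le\lambda\,\E_PV+\frac{\KL PQ+\log2}{\lambda}.
\end{equation}
We also need a weak chain rule for Hellinger distance, in the spirit of \cite{Jay09}. The proof is in Appendix \ref{app:chain}.

\begin{lem}\label{lem:chain}
Let $P$ and $Q$ be laws of a finite sequence $(y_1,y_2,\dots)$, given by transition kernels. Let $h_t(y_{<t})$ be the squared Hellinger distance between their kernels in round $t$. For every $0<\beta<1$,
\[
\TV(P,Q)\le2\sqrt{2\beta}+\frac1\beta\,\E_P\sum_th_t .
\]
\end{lem}

Here is the Euclidean counterpart of Definition \ref{def:protocol}.

\begin{defn}[Smooth Protocol]
A \emph{smooth protocol} accesses $\theta\in\R^d$ in a fixed finite number of rounds. In round $t$ it adaptively chooses $\tau_t\ge0$ and one of the following steps.
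\begin{itemize}
\item A \emph{pure step} draws $y_t$ from a positive density $L_t(\theta;\cdot)$, where $\log L_t(\cdot\,;y)$ is smooth and $\tau_t$-Lipschitz for every $y$.
\item A \emph{Gaussian step} releases $y_t=g_t(\theta)+\N(0,I)$, where $g_t$ is smooth and $\tau_t$-Lipschitz.
\end{itemize}
It has \emph{weight} $T$ if $\sum_t\tau_t^2\le T$ on every transcript. It is \emph{$k$-dimensional} if every $g_t$ is constant or has dimension at most $k$. It is \emph{even} if every $g_t$ satisfies $g_t(-\theta)=g_t(\theta)$.
\end{defn}

Let $P_\theta$ be the law of the transcript $Y$. The chain rule for KL divergence gives
\begin{equation}\label{eq:kl}
\KL{P_\theta}{P_{\theta'}}\le T\|\theta-\theta'\|^2/2.
\end{equation}
Hence $I(\theta;Y)\le dT$ when $\theta\sim\N(0,I_d)$, by convexity.

The \emph{score} $u(\theta)$ is the gradient in $\theta$ of the log-likelihood of $Y$. It is a sum $\sum_tu_t(\theta)$ of martingale differences under $P_\theta$. A pure step has $\|u_t\|\le\tau_t$. A Gaussian step has
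\begin{equation}\label{eq:score}
u_t(\theta)=Dg_t(\theta)^\top(y_t-g_t(\theta)),\qquad
\E\left[\|u_t\|^2\mid\theta,y_{<t}\right]\le\tau_t^2\cdot\mathrm{rank}\,Dg_t(\theta),
\end{equation}
where $Dg_t$ is the Jacobian. The Lipschitz bounds justify differentiating under the integral here and integrating by parts below.

\section{Encoding a Graph in Datasets}\label{sec:encode}

We give $\X^n$ the Hamming metric. For a graph $G$, let $|G|$ be the metric space obtained by treating each edge as a unit interval, and let $\dist_G$ be its metric.

\subsection{Sharing a Vertex}

\begin{lem}\label{lem:share}
Let $\sigma\ge5$ and $R\ge1$ be integers, let $n=64\sigma R$, and let $G$ be a finite graph of maximum degree at most $2^\sigma$. There are a finite set $\X$ and nonempty sets $C_v\subset\X^n$, one for each vertex $v$, with the following properties.
\begin{enumerate}
\item If $x\in C_v$ and $x'\in C_{v'}$, then $\dist(x,x')\ge\frac\sigma2\min\{\dist_G(v,v'),R\}$.
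\item If $v,v'$ are adjacent, some bijection from $C_v$ to $C_{v'}$ changes at most $\sigma$ rows of each dataset.
\item If $x$ is uniform on $C_v$, then each row of $x$ is uniform on $\X$, and $\Var(f(x))\le3n$ for every $1$-Lipschitz map $f$ from $\X^n$ to a Hilbert space.
\end{enumerate}
\end{lem}
\begin{proof}
We first give each edge $e$ a set $S_e\subset[n]$ of at most $\sigma$ rows such that
\begin{equation}\label{eq:paths}
\Big|\bigcup_{e\in\mathsf p}S_e\Big|\ge\frac{\sigma w}2\qquad\text{for every simple path $\mathsf p$ with $w\le R$ edges.}
\end{equation}
Form each $S_e$ from $\sigma$ independent uniform draws. Along a given path, each draw repeats an earlier one with conditional probability at most $1/64$. So \eqref{eq:paths} fails for that path with probability at most $2^{\sigma w}64^{-\sigma w/2}=4^{-\sigma w}$.

Give this bad event the weight $z_w=(2\cdot4^{-\sigma})^w$. At most $j2^{\sigma j}$ paths with $j$ edges contain a given edge. The weights of the events involving that edge therefore sum to at most $\sum_{j\ge1}j2^{(1-\sigma)j}\le1/2$. Hence the product of $1-z$, over the weights $z$ of all events sharing an edge with $\mathsf p$, is at least $2^{-w}$. Since $z_w2^{-w}=4^{-\sigma w}$, the general Lov\'asz local lemma \cite[Lemma 5.1.1]{AS16} gives \eqref{eq:paths}.

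For each $J\subset[n]$ with $|J|\le n/2$, let $G_J$ be the spanning subgraph of $G$ with edges $\{e:S_e\subset J\}$. Label its connected components by distinct elements of $\mathbb F_2^b$, for a fixed large $b$. Let $s_J(v)$ be the label of the component of $v$. Row $i$ of a dataset holds one element $x_{i,J}\in\mathbb F_2^b$ for each such $J$ that does not contain $i$. All rows have the same length, so we may identify their ranges with one set $\X$. Define
\[
C_v=\Big\{x:\ \sum_{i\notin J}x_{i,J}=s_J(v)\text{ for every }J\Big\}.
\]

For (1), let $J$ be the set of rows where $x$ and $x'$ differ. If $|J|>n/2$ we are done. Otherwise $s_J(v)=s_J(v')$, so a simple path in $G_J$ joins $v$ to $v'$. Apply \eqref{eq:paths} to its first $\min\{\dist_G(v,v'),R\}$ edges.

For (2), let $e=vv'$. If $s_J(v)\ne s_J(v')$, then $S_e$ contains a row outside $J$. Add $s_J(v')-s_J(v)$ to that row's share for $J$. Doing this for every such $J$ translates $C_v$ onto $C_{v'}$ and changes only rows in $S_e$.

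For (3), each secret is shared among at least two rows, so each row is uniform. The set $C_v$ is a coset of the group $K$ defined by setting all secrets to zero. Let $K_{ij}$ be the subgroup of $K$ supported on rows $i$ and $j$. A character of $K$ has the form $\chi(x)=(-1)^{\sum\ip{a_{i,J}}{x_{i,J}}}$. If $\chi$ is nontrivial, then for some $J$ the vectors $(a_{i,J})_{i\notin J}$ are not all equal. At least $n/2-1$ unordered pairs $i,j\notin J$ then have $a_{i,J}\ne a_{j,J}$, and $\chi$ is nontrivial on $K_{ij}$ for each of them.

Expand $f$ on the coset $C_v$ in characters. If $w$ is uniform on $K_{ij}$, Parseval's identity gives
\[
4\ \ge\ \E\|f(x+w)-f(x)\|^2=2\sum_{\chi\text{ nontrivial on }K_{ij}}\|\hat f(\chi)\|^2 .
\]
Summing over pairs gives $(n-2)\Var(f(x))\le2n(n-1)$, which proves the claim.
\end{proof}

\subsection{Decoding Every Dataset}

A query must have low sensitivity even on datasets that encode nothing. This is where we use large girth.

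\begin{lem}\label{lem:retract}
In Lemma \ref{lem:share}, suppose that $G$ has girth greater than $2R$. Let $\mathcal Z$ be any metric space containing $\X^n$. For $z\in\mathcal Z$ put
\[
r_z(v)=\frac2\sigma\,\dist(z,C_v),\qquad m(z)=\min_vr_z(v).
\]
There is a map $p:\{z:m(z)\le R/20\}\to|G|$, depending on $z$ only through $r_z$, such that $p(z)=v$ on $C_v$ and
\[
\dist_G(p(z),p(z'))\le3\delta\qquad\text{whenever }\ \delta:=\frac2\sigma\,\dist(z,z')\le\frac R4 .
\]
\end{lem}
\begin{proof}
Let $\dist_R=\min\{\dist_G,R\}$. Lemma \ref{lem:share}(1) gives $\dist_R(v,v')\le r_z(v)+r_z(v')$. For $a\in|G|$ define
\[
\phi_z(a)=\max_v\ \big(\dist_R(a,v)-3r_z(v)\big).
\]
Write $m=m(z)$ and choose $v_0$ with $r_z(v_0)=m$. If $r_z(v)>2m$, then
\[
\dist_R(a,v)-3r_z(v)\le\dist_R(a,v_0)+m-2r_z(v)\le\dist_R(a,v_0)-3m .
\]
So the maximum may be restricted to $A=\{v:r_z(v)\le2m\}$. All of $A$ lies within distance $3m$ of $v_0$.

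Let $B_z$ be the closed ball of radius $R/2$ about $v_0$ in $|G|$. By the girth assumption it is a tree, and its tree metric agrees with $\dist_G$ and $\dist_R$. Let $p(z)$ minimize $\phi_z$ on $B_z$. Then $\dist_G(p(z),v_0)\le3m$, because moving a more distant point towards $v_0$ brings it closer to all of $A$. In particular $p(z)=v$ on $C_v$.

We claim that
\begin{equation}\label{eq:sharp}
\phi_z(a)\ge\phi_z(p(z))+\dist_G(a,p(z))\qquad\text{for all }a\in B_z .
\end{equation}
Let $a\ne p(z)$, and consider the vertices of $A$ that attain the maximum at $p(z)$. If the paths from $p(z)$ to all of them began in the direction of $a$, a small move in that direction would decrease $\phi_z$. So one of them, $v$, satisfies $\dist_G(a,v)=\dist_G(a,p(z))+\dist_G(p(z),v)$. This gives \eqref{eq:sharp}.

Now take $z,z'$ as in the statement, with centres $v_0,v_0'$. We have $|r_z-r_{z'}|\le\delta$, and so $|\phi_z-\phi_{z'}|\le3\delta$. Also $\dist_G(v_0,v_0')\le m(z)+m(z')+\delta\le7R/20$. Hence $p(z')\in B_z$ and $p(z)\in B_{z'}$. Adding the two corresponding instances of \eqref{eq:sharp} gives $2\,\dist_G(p(z),p(z'))\le6\delta$.
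\end{proof}

\subsection{Covers of Large Girth}

\begin{lem}\label{lem:cover}
Let $B$ be a finite graph and $R\ge1$. For arbitrarily large finite sets $\Gamma$ there is a graph $G$ on $V(B)\times\Gamma$, of girth greater than $2R$, whose edges are as follows. Each fibre $\{\xi\}\times\Gamma$ carries a $4$-regular graph whose spectral gap is at least a positive absolute constant. For each edge $\xi\xi'$ of $B$, a perfect matching joins the fibres of $\xi$ and $\xi'$.
\end{lem}
\begin{proof}
Fix $a,b,c\in\mathrm{SL}_2(\mathbb Z)$ that freely generate a free group. Bourgain and Gamburd \cite[Theorem 1]{BG08} proved that if a finite set generates a non-elementary subgroup of $\mathrm{SL}_2(\mathbb Z)$, then its Cayley graphs on $\Gamma=\mathrm{SL}_2(\mathbb F_p)$ have spectral gap bounded away from zero for all large primes $p$. This applies to $\{a,b\}$, and we put this Cayley graph on each fibre.

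Orient and number the edges of $B$. If edge $i\ge1$ goes from $\xi$ to $\xi'$, join $(\xi,g)$ to $(\xi',gw_i)$, where $w_i=c^iac^{-i}$. The elements $a,b,w_1,w_2,\dots$ are free. A cycle of length at most $2R$ would spell a nonempty reduced word of that length in these elements that equals the identity modulo $p$. There are finitely many such words and none is the identity over $\mathbb Z$. So there is no such cycle when $p$ is large.
\end{proof}

\section{Obtaining Smooth Protocols from Protocols}\label{sec:transfer}

We treat two cases together. In the \emph{signed} case let $\Delta(a,b)=\|a-b\|$. In the \emph{unsigned} case let $\Delta(a,b)=\min\{\|a-b\|,\|a+b\|\}$.

\begin{thm}[Transfer]\label{thm:transfer}
There is a constant $c_0>0$ with the following property. Let $d\ge1$ and $\sigma\ge5d$ be integers, let $0<\eta\le\sqrt d$, and put
\[
\ell=\sigma/\eta,\qquad R=\lceil\sqrt d/\eta\rceil,\qquad n=64\sigma R .
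\]
In either case there are a finite set $\X$, a map $F:\X^n\to\R^d$, and a random pair $(\theta,x)\in\R^d\times\X^n$ with $\theta\sim\N(0,I_d)$ such that the following hold.
\begin{enumerate}
\item[(a)] $\Delta(F(z),F(z'))\le(430/\ell)\,\dist(z,z')$ for all $z,z'$. Moreover, $F$ extends with the same bound to any metric space containing $\X^n$.
\item[(b)] $\Prob[\|F(x)-\theta\|>0.01]\le0.02$.
\item[(c)] For every protocol with budget $\rho\le c_0/(\sigma^2+n)$ there is a smooth protocol with weight $32\ell^2\rho$ such that
\[
\TV\big((\theta,Y_x),(\theta,Y_\theta)\big)\le0.02 .
\]
Here $Y_x$ is the transcript of the protocol on $x$, and $Y_\theta$ is that of the smooth protocol on $\theta$. The smooth protocol is $k$-dimensional if the protocol is, and it is even in the unsigned case.
\end{enumerate}
\end{thm}

One should think of $\ell$ as the number of rows that must change to move $\theta$ by one unit.

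\subsection{The Construction}

Let $\Omega\subset\R^d$ be the closed ball of radius $10\sqrt d$ about the origin, so that $\Prob[\theta\notin\Omega]\le0.01$. Let $\Xi$ be a maximal subset of $\Omega$ with pairwise distances greater than $\eta$. For $\theta\in\Omega$, let $[\theta]$ be a nearest point of $\Xi$, with ties broken in a fixed order. Then $\|\theta-[\theta]\|\le\eta$.

Let $B$ be the graph on $\Xi$ that joins distinct $\xi,\xi'$ when $\Delta(\xi,\xi')\le3\eta$. A volume comparison bounds its degree by $2\cdot7^d$. Take $G$ from Lemma \ref{lem:cover}. Its degree is at most $2\cdot7^d+4\le2^\sigma$, so Lemma \ref{lem:share} provides $\X$ and the sets $C_v$.

Divide each cell $\{\theta\in\Omega:[\theta]=\xi\}$ into $|\Gamma|$ parts $\Omega_v$ of equal Gaussian measure, indexed by the vertices $v$ in the fibre of $\xi$. To do so, first cut the cell into finitely many pieces of diameter at most $0.01$, and then fill the parts from these pieces in order. The number of parts that meet more than one piece is bounded independently of $\Gamma$. We take $\Gamma$ large enough that these parts have total measure at most $0.01$. Choose a point $\theta_v\in\Omega_v$ for each $v$.

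Given $\theta\in\Omega_v$, let $x$ be uniform on $C_v$. Given $\theta\notin\Omega$, let $x$ be any fixed dataset.

\begin{proof}[Proof of Theorem \ref{thm:transfer}(a) and (b)]
Adjacent vertices satisfy $\Delta(\theta_v,\theta_{v'})\le5\eta$. Interpolate linearly along each edge from $\theta_v$ to $\theta_{v'}$, or to the nearer of $\pm\theta_{v'}$ in the unsigned case. This gives a map $\Theta:|G|\to\Omega$ with $\Theta(v)=\theta_v$ that is $5\eta$-Lipschitz with respect to $\Delta$. In the notation of Lemma \ref{lem:retract}, define
\[
F(z)=\Big(1-\frac{20m(z)}R\Big)\,\Theta(p(z))\quad\text{if }m(z)\le\frac R{20},\qquad F(z)=0\quad\text{otherwise.}
\]
Let $\delta=2\,\dist(z,z')/\sigma$, and note that $\|\Theta\|\le10R\eta$ and $|m(z)-m(z')|\le\delta$. If $\delta\le R/4$, then
\[
\Delta(F(z),F(z'))\le5\eta\cdot3\delta+\frac{20\delta}R\cdot10R\eta=215\eta\delta .
\]
(When only one of $p(z),p(z')$ is defined, the second term suffices.) If $\delta>R/4$, then $\Delta(F(z),F(z'))\le20R\eta\le80\eta\delta$. This proves (a). Since $F=\theta_v$ on $C_v$, (b) follows from the choice of the parts.
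\end{proof}

\subsection{Averaging over Encodings}

Let $\pi_\xi$ be the law of $x$ given $\theta\in\Omega$ and $[\theta]=\xi$. It picks a uniform vertex $v$ in the fibre of $\xi$ and then a uniform element of $C_v$.

\begin{lem}\label{lem:fibre}
The laws $\pi_\xi$ and $\pi_{\xi'}$ have a coupling that always changes at most $2\ell\|\xi-\xi'\|$ rows. If $\xi,\xi'$ are adjacent in $B$, they have a coupling that always changes at most $\sigma$ rows. Every $1$-Lipschitz map $f$ from $\X^n$ to a Hilbert space has $\Var_{\pi_\xi}(f)=O(\sigma^2+n)$.
\end{lem}
\begin{proof}
For adjacent points, use the matching between their fibres and Lemma \ref{lem:share}(2). For any distinct $\xi,\xi'$, cut the segment between them into at most $2\|\xi-\xi'\|/\eta$ pieces of length at most $\eta$. Rounding the endpoints to $\Xi$ gives a sequence of equal or adjacent points, along which we compose couplings.

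The variance of $f$ within each $C_v$ is at most $3n$. The means of $f$ on $C_v$ and $C_{v'}$ differ by at most $\sigma$ when $v,v'$ are adjacent. The spectral gap of the fibre, applied to each coordinate, bounds the variance of these means by $O(\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}(c)]
At each history, we replace the step that the protocol would take by a smooth step with the same output space. If the original step has parameter $\eps$, the new one will have parameter $\tau=4\ell\eps$. It will also satisfy, for every $\xi\in\Xi$,
\begin{equation}\label{eq:onestep}
\E_{x\sim\pi_\xi}\Hel^2(\text{new step on }\xi,\ \text{original step on }x)=O\big(\eps^2(\sigma^2+n)\big).
\end{equation}
Below, to \emph{mollify} is to convolve with a fixed smooth probability density supported in the ball of radius $\eta$. This preserves a Lipschitz bound of $2\ell\eps$ and changes values by at most $2\ell\eps\eta=2\eps\sigma$.

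\emph{Gaussian steps.} Let $f$ be the query and put $\bar f(\xi)=\E_{\pi_\xi}f$. By Lemma \ref{lem:fibre}, $\bar f$ is $2\ell\eps$-Lipschitz on $\Xi$. Extend it to $\R^d$ with the same constant by Kirszbraun's theorem,\footnote{The admissible extensions form a nonempty set that is compact under locally uniform convergence, and this set has a closed graph as a function of $\eps$ and the finitely many values $\bar f(\xi)$. So the extension can be chosen measurably in the history.} and mollify to obtain $g$. If $f$ is a sum, then $\bar f$ is constant by Lemma \ref{lem:share}(3), and we take $g$ to be that constant.

In the unsigned case, replace $g(\theta)$ by $(g(\theta)+g(-\theta))/2$. In this case $[-\xi]$ is equal or adjacent to $\xi$, so $\|\bar f([-\xi])-\bar f(\xi)\|\le\eps\sigma$. In both cases it follows that $\|g(\xi)-\bar f(\xi)\|\le4\eps\sigma$. The variance bound now gives $\E_{\pi_\xi}\|g(\xi)-f(x)\|^2=O(\eps^2(\sigma^2+n))$, which implies \eqref{eq:onestep}.

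\emph{Pure steps.} Since $\X^n$ is finite, the step has positive densities $L(x;y)$, with respect to a common measure, such that $\log L(\cdot\,;y)$ is $\eps$-Lipschitz for every $y$. Put $\bar L(\xi;y)=\E_{\pi_\xi}L(x;y)$. The couplings of Lemma \ref{lem:fibre} show that $\log\bar L(\cdot\,;y)$ is $2\ell\eps$-Lipschitz on $\Xi$. Extend it to $\R^d$ by
\[
\theta\mapsto\min_\xi\big(\log\bar L(\xi;y)+2\ell\eps\|\theta-\xi\|\big).
\]
Then mollify, exponentiate, and normalize over $y$. The resulting density $\tilde L(\theta;y)$ has a smooth $4\ell\eps$-Lipschitz logarithm. At $\xi$ it is within a factor $e^{\pm4\eps\sigma}$ of $\bar L(\xi;y)$, so $\Hel^2(\tilde L(\xi),\bar L(\xi))=O(\eps^2\sigma^2)$.

The map $x\mapsto\sqrt{L(x;\cdot)}$ is $\eps$-Lipschitz into $L^2$. By convexity and Lemma \ref{lem:fibre},
\[
\E_x\Hel^2(\bar L(\xi),L(x))\le\E_{x,x'}\Hel^2(L(x'),L(x))=\Var_{\pi_\xi}(\sqrt L)=O\big(\eps^2(\sigma^2+n)\big),
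\]
where $x,x'\sim\pi_\xi$ are independent. The triangle inequality gives \eqref{eq:onestep}.

\emph{The whole transcript.} The smooth protocol has weight $T=32\ell^2\rho$. Let $P_\theta$ be its transcript law, and let $Q_x$ be that of the original protocol. Apply Lemma \ref{lem:chain} to $P_\xi$ and $Q_x$, and average over $x\sim\pi_\xi$. The history in that lemma is drawn from $P_\xi$, so it is independent of $x$ and we may use \eqref{eq:onestep} in every round. Thus
\[
\E_{x\sim\pi_\xi}\TV(P_\xi,Q_x)\le2\sqrt{2\beta}+O\big(\rho(\sigma^2+n)\big)/\beta .
\]
By \eqref{eq:kl}, we also have $\TV(P_\theta,P_{[\theta]})\le\eta\sqrt T=\sigma\sqrt{32\rho}$ for $\theta\in\Omega$. Choose $\beta$ and then $c_0$ small enough that these two bounds sum to at most $0.01$. The event $\theta\notin\Omega$ contributes at most another $0.01$.
\end{proof}

\section{Pure DP versus the Gaussian Mechanism}\label{sec:pure}

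\begin{prop}\label{prop:block}
There is a constant $c_1>0$ with the following property. Let $1\le k\le d$ and $\sigma\ge5d$. Apply Theorem \ref{thm:transfer} in the signed case with $\eta=\sqrt{k/d}$, so that $\ell=\sigma\sqrt{d/k}$ and $n\le64\sigma d$. Then every $k$-dimensional protocol $M$ with budget $c_1/\sigma^2$ satisfies
\[
\Prob\big[\|M(x)-F(x)\|\le0.04\sqrt d\big]\le0.52 .
\]
\end{prop}
\begin{proof}
We have $n\le13\sigma^2$. So, for small $c_1$, Theorem \ref{thm:transfer}(c) gives a $k$-dimensional smooth protocol with weight $T=32c_1d/k\le d/k$. By \eqref{eq:score}, its score satisfies $\E\|u(\theta)\|^2\le kT\le d$.

Let $\gamma=\N(0,I_d)$. The Gaussian logarithmic Sobolev inequality \cite{Gro75} states that $\KL\nu\gamma\le\frac12\E_\nu\|\nabla\log(\mathrm d\nu/\mathrm d\gamma)\|^2$. Applied to the posterior of $\theta$, it gives $I(\theta;Y_\theta)\le\frac12\E\|u(\theta)\|^2\le d/2$.

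A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Hence a ball of radius $0.05\sqrt d$ has Gaussian measure at most $(\sqrt e/20)^d\le e^{-2.49d}$. By Fano's inequality, an estimate computed from $Y_\theta$ lies within $0.05\sqrt d$ of $\theta$ with probability at most
\[
\frac{d/2+\log2}{2.49d}\le0.48 .
\]
Passing to $Y_x$ and to $F(x)$ adds at most $0.02$ each, by Theorem \ref{thm:transfer}(c) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pure}]
Let $c=\sqrt{c_1}/5$ and $\sigma=\lfloor\sqrt{c_1/\rho}\rfloor\ge5d_*$. Use Proposition \ref{prop:block} in dimension $d_*$. The query $q_0=\ell F/430$ has sensitivity at most $1$. On the random dataset $x$, every $k$-dimensional protocol with budget $\rho$ estimates it with expected error $\Omega(\ell\sqrt{d_*})=\Omega(d_*/\sqrt{k\rho})$.

Now take $b=\lfloor d/d_*\rfloor$ disjoint blocks of rows. Let $q$ apply $q_0$ to each block, and pad the result with zeros. Then $q$ has sensitivity at most $1$, and there are at most $64\sigma d$ rows. Draw the blocks independently. Fixing all blocks but one turns a $k$-dimensional protocol into such a protocol for the remaining block, with the same budget. So the lower bound holds for each block. The total error is at least $1/\sqrt b$ times the sum of the block errors, and so has expectation $\Omega(\sqrt b\,d_*/\sqrt{k\rho})$.
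\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sim}]
Use Proposition \ref{prop:block} with $k=1$ and $\sigma=5d$, so that $\ell=5d^{3/2}$. After rescaling, releasing $F(x)+\N(0,s^2I_d)$ with $s=430/(\ell\sqrt{2\rho})$ is a Gaussian step of cost $\rho$. Choose the least $d$ for which $s\le0.004$; then $d=\Theta(\rho^{-1/3})$. By Markov's inequality the error is at most $0.04\sqrt d$ with probability at least $0.99$. A simulation achieves this error with probability at least $0.74$, so its budget exceeds $c_1/(25d^2)=\Omega(\rho^{2/3})$.
\end{proof}

\section{The Gaussian Mechanism versus zCDP}\label{sec:gauss}

\subsection{Even Protocols Cannot Find a Direction}

For $1/d\le T\le1$, the query $g(\theta)=\sqrt T\theta$ yields a unit vector $v$ with $|\ip v\theta|$ of order $\sqrt{dT}$. It beats a random guess by a large factor once $T\gg1/d$. Even queries need polynomially more weight.

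\begin{thm}\label{thm:even}
Let $\theta\sim\N(0,I_d)$ and $1/d\le T\le1$. If an even smooth protocol with weight $T$ outputs a unit vector $v$, then
\[
\E|\ip v\theta|\le3+O\big((d^2T^3)^{1/4}\big).
\]
\end{thm}

Let $u^G$ and $u^P$ be the parts of the score that come from Gaussian and pure steps. Given the transcript $Y$, let $\theta'$ be a sample from the posterior, conditionally independent of $\theta$. The main step is to show that $u^G(\theta)$ and $u^G(\theta')$ are nearly orthogonal.

\begin{lem}\label{lem:overlap}
Under the hypotheses of Theorem \ref{thm:even}, $\E|\ip{u^G(\theta)}{u^G(\theta')}|=O(dT^{3/2})$.
\end{lem}
\begin{proof}
Let $P$ be the law of $(\theta,Y,\theta')$. Let $Q$ be the law in which $(\theta,Y)$ is unchanged and $\theta'$ is an independent standard Gaussian. Then
\[
\KL PQ=I(\theta;Y)\le dT,\qquad\text{and so}\qquad\KL PQ+\log2\le2dT .
\]
Under $P$, the pairs $(\theta,Y)$ and $(\theta',Y)$ have the same law. All sums below run over the Gaussian steps. Put
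\[
A_t=Dg_t(\theta),\quad A_t'=Dg_t(\theta'),\quad W_t=y_t-g_t(\theta),\quad
U_t=\sum_{s\le t}A_s^\top W_s,\quad U_t'=\sum_{s\le t}A_s'^\top W_s .
\]
We omit the index for the final value of a sum. By \eqref{eq:score}, $u^G(\theta)=U$ and $u^G(\theta')=U'+B$, where
\[
B_t=\sum_{s\le t}A_s'^\top\big(g_s(\theta)-g_s(\theta')\big),\qquad\|B_t\|\le T\|\theta-\theta'\| .
\]
Thus $\E_P\max_t\|B_t\|^2\le4dT^2$. Doob's inequality gives $\E_P\max_t\|U_t\|^2\le4dT$. The same bound holds for $U_t'+B_t$, by the symmetry between $\theta$ and $\theta'$. Therefore
\begin{equation}\label{eq:doob}
\E_P\max_t\|U_t\|^2+\E_P\max_t\|U_t'\|^2=O(dT).
\end{equation}
Let $S=\sum_t\tr(A_t^\top A_t')$. We bound the three terms of
\[
\ip{u^G(\theta)}{u^G(\theta')}=\ip UB+\big(\ip U{U'}-S\big)+S .
\]
The first satisfies $\E_P|\ip UB|=O(dT^{3/2})$, by Cauchy--Schwarz.

\emph{The second term.} Put $A_t^\pm=(A_t\pm A_t')/2$ and $U_t^\pm=(U_t\pm U_t')/2$, and let
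\[
D_t^\pm=\|U_t^\pm\|^2-\sum_{s\le t}\tr\big((A_s^\pm)^\top A_s^\pm\big).
\]
Then $\ip U{U'}-S=D^+-D^-$. Work under $Q$, and condition on $\theta$, $\theta'$ and $y_{<t}$. The increment of $U^\pm$ is then a centred Gaussian vector whose covariance has eigenvalues $\mu_1,\dots,\mu_d\in[0,\tau_t^2]$. If $a_i$ are the coordinates of $U^\pm_{t-1}$ in an eigenbasis, then for $|\lambda|\le1/(4T)$,
\begin{align*}
\E_Q\left[e^{\lambda(D_t^\pm-D_{t-1}^\pm)}\,\middle|\,\theta,\theta',y_{<t}\right]
&=\prod_{i=1}^d\frac{e^{-\lambda\mu_i}}{\sqrt{1-2\lambda\mu_i}}\exp\left(\frac{2\lambda^2\mu_ia_i^2}{1-2\lambda\mu_i}\right)\\
&\le\exp\left(\lambda^2\tau_t^2\big(2d\tau_t^2+4\|U_{t-1}^\pm\|^2\big)\right).
\end{align*}
Iterating gives $\E_Q\exp(\lambda D^\pm-\lambda^2V^\pm)\le1$, where $V^\pm=T(2dT+4\max_t\|U_t^\pm\|^2)$. By \eqref{eq:doob}, $\E_PV^\pm=O(dT^2)$. Now \eqref{eq:dv} with $\lambda=1/(4\sqrt T)$ gives $\E_P|D^\pm|=O(dT^{3/2})$.

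\emph{The third term.} This is the only place where we use evenness. Define
\[
h(z)=\frac1T\sum_tA_t^\top\big(g_t(z)-g_t(0)\big).
\]
The map $h:\R^d\to\R^d$ is smooth, even, and $1$-Lipschitz, and $\|h(z)\|\le\|z\|$. It is determined by $(\theta,Y)$, so it is independent of $\theta'$ under $Q$. Since $S=T\,\mathrm{div}\,h(\theta')$, it suffices to show that $\E_P|\mathrm{div}\,h(\theta')|=O(d\sqrt T)$.

For $|\lambda|\le1/2$, the map $z\mapsto z+\lambda h(z)$ is a diffeomorphism of $\R^d$ with positive Jacobian determinant. Changing variables in the Gaussian integral gives
\[
\E_{z\sim\N(0,I_d)}\left[\det(I+\lambda Dh(z))\,e^{-\lambda\ip z{h(z)}-\lambda^2\|h(z)\|^2/2}\right]=1 .
\]
The eigenvalues of $Dh$ have modulus at most $1$, so $\log\det(I+\lambda Dh)\ge\lambda\,\mathrm{div}\,h-\lambda^2d$. Hence $D=\mathrm{div}\,h(\theta')-\ip{\theta'}{h(\theta')}$ satisfies
\[
\E_Q\exp\left(\lambda D-\lambda^2\big(d+\|\theta'\|^2/2\big)\right)\le1 .
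\]
By \eqref{eq:dv} with $\lambda=\sqrt T/2$, we get $\E_P|D|=O(d\sqrt T)$.

Finally, let $\psi(z)=\ip z{h(z)}/\|z\|$, with $\psi(0)=0$. This function is continuous, and its gradient has norm at most $2$ away from the origin. It is odd, because $h$ is even, so its Gaussian mean is zero. Gaussian concentration gives $\E_Qe^{\lambda\psi(\theta')}\le e^{2\lambda^2}$ for all $\lambda$, and hence $\E_Qe^{\psi(\theta')^2/16}\le\sqrt2$. The Donsker--Varadhan inequality yields $\E_P\psi(\theta')^2\le32dT$. By Cauchy--Schwarz,
\[
\E_P|\ip{\theta'}{h(\theta')}|\le\sqrt{d\cdot32dT}=O(d\sqrt T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}]
The output $v$ is a function of $Y$. Let $Z=\ip v\theta$ and $Z'=\ip v{\theta'}$. For each fixed transcript, integrate by parts in $\theta$ in the direction $v$. This gives
\[
\E[Z\tanh Z]=\E[\tanh'Z]+\E\big[\tanh(Z)\,\ip v{u(\theta)}\big].
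\]
We have $Z\tanh Z\ge|Z|-1$, $\tanh'\le1$, and $\E\|u^P(\theta)\|\le\sqrt T\le1$. Therefore
\[
\E|Z|\le3+\E\left\|\E\big[\tanh(Z)\,u^G(\theta)\mid Y\big]\right\| .
\]
Since $\theta$ and $\theta'$ are independent and identically distributed given $Y$, the square of the last term is at most
\[
\E\big[\tanh(Z)\tanh(Z')\,\ip{u^G(\theta)}{u^G(\theta')}\big].
\]
This is $O(dT^{3/2})$ by Lemma \ref{lem:overlap}.
\end{proof}

\subsection{A Gaussian Mechanism with a Secret Sign}

\begin{lem}\label{lem:sign}
Fix $\lambda\ge1$, let $d$ be sufficiently large in terms of $\lambda$, and put $\kappa=50\lambda/\sqrt d$. Let $a,b\in\R^d$ satisfy $\sqrt d/2\le\|a\|\le2\sqrt d$ and $\min_\pm\|a\pm b\|\le\sqrt d/4$. For either sign, $Y=\pm\kappa b+\N(0,I_d)$ satisfies $|\ip Ya|\ge\lambda\|Y\|$ with probability at least $0.99$.
\end{lem}
\begin{proof}
We may assume $\kappa\le1$. With probability at least $0.99$, the noise $W$ satisfies $|\ip Wa|\le3\|a\|$ and $\|W\|\le2\sqrt d$. Then $\|Y\|\le4.25\sqrt d$. Since $|\ip ba|\ge\|a\|\sqrt d/4$, we also have $|\ip Ya|\ge\|a\|(12.5\lambda-3)\ge4.5\lambda\sqrt d$.
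\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Apply Theorem \ref{thm:transfer} in the unsigned case, with $d$ large and
\[
\sigma=5d,\qquad\eta=d^{1/3},\qquad\text{so that}\qquad\ell=5d^{2/3},\qquad n=\Theta(d^{7/6}).
\]
For $T=d^{-2/3}$, the bound in Theorem \ref{thm:even} is an absolute constant $C_1$. Let $\lambda=20C_1+1$. The search problem is to output a unit vector $v$ with
\[
|\ip v{F(x)}|\ge\lambda .
\]
This is required only when $\sqrt d/2\le\|F(x)\|\le2\sqrt d$. On other datasets every output is correct.

\emph{Upper bound.} Draw a uniform sign $s$, compute $Y=s\kappa F(x)+\N(0,I_d)$, and output $Y/\|Y\|$. This is correct with probability at least $0.99$ by Lemma \ref{lem:sign}.

The law of $Y$ is an equal mixture of two Gaussians. For neighbouring datasets, Theorem \ref{thm:transfer}(a) pairs the components so that paired means are within $430\kappa/\ell$ of each other. R\'enyi divergence is jointly quasi-convex, and its value of order $\alpha$ between $\N(a,I)$ and $\N(b,I)$ is $\alpha\|a-b\|^2/2$ \cite[Lemmas 2.2 and 2.5]{BS16}. So the mechanism satisfies zCDP with parameter
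\[
\tfrac12(430\kappa/\ell)^2=C_2d^{-7/3}
\]
for an absolute constant $C_2$. Choose the least $d$ for which this is at most $\rho$. Then $d=\Theta(\rho^{-3/7})$ and $n=\Theta(\rho^{-1/2})$.

\emph{Lower bound.} Consider a protocol with budget $c_2/d^2=\Theta(\rho^{6/7})$, where $c_2$ is a small constant, and run it on the random dataset $x$. We may assume that it always outputs a unit vector $v$. Since $\sigma^2+n=O(d^2)$, Theorem \ref{thm:transfer}(c) gives an even smooth protocol with weight $800c_2d^{-2/3}\le d^{-2/3}$. By Theorem \ref{thm:even} and Markov's inequality, the original protocol satisfies
\[
\Prob[|\ip v\theta|\ge\lambda-1]\le0.05+0.02 .
\]
For large $d$, except with probability $0.03$ we have both $\|F(x)-\theta\|\le0.01$ and $\sqrt d/2\le\|F(x)\|\le2\sqrt d$. So the protocol is correct with probability at most $0.1$ on the random dataset, and hence on some fixed dataset.
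\end{proof}

\section{Further Consequences}

\subsection{Sample Complexity}

\begin{proof}[Proof of Corollary \ref{cor:samples}]
For part (1), use the construction of Proposition \ref{prop:block} with $k=1$ and $\sigma=5d$, so that $n=320d^2$. The problem is to estimate $F(x)$ within $0.04\sqrt d$. For part (2), use the construction and problem of Theorem \ref{thm:gauss}. In both parts, we have shown that protocols of the relevant kind with budget $c_3/d^2$ succeed on the random $x$ with probability at most $0.52$, for a constant $c_3>0$.

For $x\in\X^n$, let $\mathcal D_x$ be the uniform distribution on the pairs $(i,x_i)$. The statistical problem is to find a correct output for $x$ from $N$ independent samples of $\mathcal D_x$.

\emph{Upper bounds.} The distributions on $[n]\times\X$, with metric $n\cdot\TV$, contain $\X^n$ isometrically through $x\mapsto\mathcal D_x$. Extend $F$ to this space by Theorem \ref{thm:transfer}(a), and evaluate it at the empirical distribution $\hat{\mathcal D}$. We have $n/\ell\le128\sqrt d$ and $\E\,\TV(\hat{\mathcal D},\mathcal D_x)\le\sqrt{n/N}$. So $F(\hat{\mathcal D})$ has sensitivity $430n/(\ell N)=O(\sqrt d/N)$ with respect to $\Delta$, and
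\[
\E\,\Delta\big(F(\hat{\mathcal D}),F(x)\big)=O\big(\sqrt{dn/N}\big).
\]
Let $C$ be a large constant. In part (1), take $N=\lceil C\sqrt{d/\rho}\rceil\ge Cd^2$. The sampling error and the Gaussian noise, whose expected norm is $O(d/(N\sqrt\rho))$, are then both small multiples of $\sqrt d$. In part (2), take $N=\lceil Cn\rceil$ and apply Lemma \ref{lem:sign} with $a=F(x)$ and $b=F(\hat{\mathcal D})$. The sensitivity is no larger than before, so the mechanism still satisfies $\rho$-zCDP.

\emph{Lower bounds.} Additional samples can be ignored, so it suffices to rule out
\[
N=\left\lfloor\frac n{2d}\sqrt{c_3/\rho}\right\rfloor .
\]
This is $\Theta(d/\sqrt\rho)$ in part (1) and $\Theta(\rho^{-4/7})$ in part (2). In both parts $N/n=\Omega(d^{1/6})$ and $n=O(d^2)$. By a Chernoff bound, with probability $1-o(1)$ no index $i$ is sampled more than $2N/n$ times.

Condition on such a sequence of indices, which is independent of $x$. A protocol on the samples becomes a protocol on $x$ in which each $\eps_t$ is multiplied by at most $2N/n$. Dimensions are unchanged and sums remain sums. Its budget is at most $\rho(2N/n)^2\le c_3/d^2$. So the success probability, averaged over $x$, is at most $0.52+o(1)<2/3$.
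\end{proof}

\subsection{Other Domains}\label{sec:variants}

\paragraph{Binary Data}
Replace each row by its indicator vector in $\{0,1\}^{\X}$, and treat each bit as a row. This doubles all distances. By Theorem \ref{thm:transfer}(a), $F$ extends to the whole binary cube. A protocol on the cube restricts to a protocol of the same kind on $\X^n$ with four times the budget. So Theorems \ref{thm:pure} and \ref{thm:gauss} also hold for $\X=\{0,1\}$, with different constants and without the stated bounds on $n$.

\paragraph{Lipschitz Maps on $\ell_1$}
The Lipschitz $1$-summing norm of a map $f$ \cite{FJ09} is the least $C$ such that
\[
\E\|f(x)-f(x')\|\le C\sup_g\E|g(x)-g(x')|
\]
for every finitely supported random pair $(x,x')$, where $g$ ranges over real $1$-Lipschitz functions. By Grothendieck's theorem, this norm is uniformly bounded over linear contractions from $\ell_1$ to $\ell_2$. Farmer and Johnson asked whether the analogous statement holds for Lipschitz maps. Our construction shows that there is no uniform bound. We record this without a claim of priority.

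Take the signed case with $\sigma=5d$ and $\eta=1$, so that $\ell=\sigma$ and $n=O(d^{3/2})$. Embed $\X^n$ isometrically in $\ell_1$ by halved indicator vectors. Then $f=\sigma F/430$ extends to a $1$-Lipschitz map on $\ell_1$. Let $x,x'$ be independent copies of our random dataset, each conditioned on $\theta\in\Omega$. Theorem \ref{thm:transfer}(b) gives $\E\|f(x)-f(x')\|=\Omega(\sigma\sqrt d)$.

On the other hand, let $g$ be real and $1$-Lipschitz. By Lemma \ref{lem:fibre}, $g(x)$ is within $O(\sigma)$ in $L^2$ of a $2\sigma$-Lipschitz function of $\theta$, namely an extension of $\xi\mapsto\E_{\pi_\xi}g$. That function has variance $O(\sigma^2)$ by Gaussian concentration. So $\E|g(x)-g(x')|=O(\sigma)$, and $f$ has Lipschitz $1$-summing norm $\Omega(\sqrt d)$.

\appendix
\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

Define a third law $Q'$. In round $t$ it uses the kernel of $Q$ if $\sum_{s\le t}h_s\le\beta$, and the kernel of $P$ otherwise. This condition depends only on $y_{<t}$.

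Consider a history at which the unused allowance $b=\beta-\sum_{s<t}h_s$ is nonnegative. We claim that the continuations under $P$ and $Q'$ have affinity $1-\Hel^2$ at least $1-b$. The proof is by backward induction. If $h_t>b$, the continuations are identical. Otherwise their affinity is at least $(1-h_t)(1-(b-h_t))\ge1-b$. Applying the claim to the empty history gives $\TV(P,Q')\le\sqrt{2\beta}$.

The laws $Q$ and $Q'$ can be coupled so that they agree unless $Q'$ switches to the kernels of $P$. Hence
\[
\TV(Q,Q')\le Q'\Big[\sum_th_t>\beta\Big]\le\sqrt{2\beta}+P\Big[\sum_th_t>\beta\Big].
\]
Markov's inequality and the triangle inequality complete the proof.\qed

\end{document}
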